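\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oU}{\overline{U}}

\begin{document}

\title[Local maximisers of a nonlinear Kantorovich functional]
{Local maximisers of a nonlinear Kantorovich functional and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We show that maximisers in Liu's nonlinear optimisation need not solve the associated Monge-Amp\`ere type equation, and we repair the functional by letting the coupling vary. Assume that the source density is bounded above and below on a connected Lipschitz domain, and that the constraint is twice differentiable and satisfies a Lipschitz structure condition. We prove that, for every target measure, any dual pair can be moved by at most a small $\eps$ so that its gap to the maximum shrinks by a factor $1-\eps^m$. Hence the local maximisers are exactly the generalised solutions. No convexity or Ma-Trudinger-Wang condition is needed. The hypotheses on the constraint hold for near field reflectors and, under the physical constraints, for near field refractors.
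\end{abstract}

\maketitle

\section{Introduction}\label{s1}

In this paper we study the local maximisers of a Kantorovich functional under the nonlinear constraints introduced by Liu \cite{L2}. Let $U\subset\R^n$ be a bounded connected Lipschitz domain, $V$ a compact metric space, and $\cI\subset\R$ an open interval. The constraint is
\[
 u(x)+\varphi(x,y,v(y))\le0,
\]
where $\varphi=\varphi(x,y,s)$ is defined for $x$ in a neighbourhood of $\oU$, $y\in V$ and $s\in\cI$. We impose two structure conditions.
\begin{itemize}
\item[($S_1$)] The function $\varphi$ and its derivatives in $(x,s)$ up to order two are continuous in $(x,y,s)$, and $\varphi_s>0$.
\item[($S_2$)] For each compact interval $\cI_1\subset\cI$ there is a constant $C_0$ such that
\[
 |\varphi_s-\varphi_s'|\le C_0\big(|\varphi-\varphi'|+|\varphi_x-\varphi_x'|\big)
\]
for $x\in\oU$, $y,y'\in V$, $s,s'\in\cI_1$. Here unprimed terms are evaluated at $(x,y,s)$ and primed terms at $(x,y',s')$.
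\end{itemize}
Condition ($S_2$) is trivial in optimal transportation. It follows from the usual twist and nondegeneracy conditions for generated Jacobian equations (Lemma \ref{l41}), and in geometric optics it is a consequence of the eikonal equation (Lemma \ref{l51}).

Let $\nu$ be a Borel probability measure on $V$, and let $f$ be a density with
\begin{equation}\label{ef}
 \int_Uf=1,\qquad \Lambda^{-1}\le f\le\Lambda\quad\text{in }U
\end{equation}
for some constant $\Lambda$. We write $\Pi(f,\nu)$ for the set of measures on $\oU\times V$ with marginals $f\,dx$ and $\nu$.

\begin{definition}\label{d11}
Continuous functions $u:\oU\to\R$ and $v:V\to\cI$ form a \emph{dual pair} if $\phi(x,y):=u(x)+\varphi(x,y,v(y))$ satisfies
\[
 \max_{V}\phi(x,\cdot)=0\quad\forall\,x\in\oU,\qquad
 \max_{\oU}\phi(\cdot,y)=0\quad\forall\,y\in V.
\]
A dual pair is a \emph{generalised solution} if some $\gamma\in\Pi(f,\nu)$ is supported in the contact set $\{\phi=0\}$. We denote by $K$ the set of dual pairs with the uniform topology, and put $K_a=\{(u,v)\in K:\int_Uuf=a\}$.
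\end{definition}

Under a twist condition the contact set is, over almost every $x$, the graph of a mapping $T$. A generalised solution is then a pair for which $T$ is measure preserving, see \S\ref{s4}. For $\nu=g\,dy$, Liu proposed to find such pairs by maximising
\begin{equation}\label{eI0}
 I_0(u,v)=\int_Uuf\,dx+\int_V\varphi(T^{-1}y,y,v(y))\,g(y)\,dy.
\end{equation}
As it stands this does not work. In \S\ref{s51} we give an example in which the solution is $Tx=x$, while every maximiser of $I_0$ has $Tx=x/2$. The first variation in \cite{L2} treats $T^{-1}$ as independent of $(u,v)$. This suggests making it an independent variable with the correct marginals, which leads to
\begin{equation}\label{eI}
 I(u,v)=\int_Uuf\,dx+\max_{\gamma\in\Pi(f,\nu)}\int\varphi(x,y,v(y))\,d\gamma .
\end{equation}
For $\varphi=s-c(x,y)$, this is Kantorovich's dual functional minus the optimal cost. In general $I=\max_\gamma\int\phi\,d\gamma$, so that
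\begin{equation}\label{ezero}
 I\le0\text{ on }K,\qquad I(u,v)=0\iff(u,v)\text{ is a generalised solution}.
\end{equation}

By itself \eqref{ezero} is only a reformulation. Kantorovich's functional is useful because it is concave: a pair at distance $D$ from a maximiser can be moved by $\eps$ so that its gap shrinks by the factor $1-\eps/D$. We ask whether anything of this kind survives for a nonlinear constraint, or whether $I$ can have spurious local maxima. Our main result is that the inequality survives with $\eps$ replaced by a power of $\eps$, uniformly in the target measure.

\begin{theorem}\label{t1}
Assume $(S_1)$, $(S_2)$ and \eqref{ef}, and let $\cI_0\subset\cI$ be a compact interval. There are $\eps_0>0$ and $m<\infty$, depending only on $U,\Lambda,\varphi,\cI_0$, with the following property. For every $\nu$, every $(u,v)\in K_a$ with $v(V)\subset\cI_0$, and every $\eps\in(0,\eps_0]$, there is $(\tilde u,\tilde v)\in K_a$ such that
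\[
 \|\tilde u-u\|_\infty+\|\tilde v-v\|_\infty\le\eps,\qquad
 |I(\tilde u,\tilde v)|\le(1-\eps^m)\,|I(u,v)|.
\]
\end{theorem}

This yields the variational principle sought in \cite{L2}, for local as well as global maximisers.

\begin{theorem}\label{t2}
Assume $(S_1)$, $(S_2)$ and \eqref{ef}.
\begin{itemize}
\item[(i)] For $(u,v)\in K_a$ the following are equivalent: it is a generalised solution; it maximises $I$ in $K$; it is a local maximiser of $I$ in $K$; it is a local maximiser of $I$ in $K_a$.
\item[(ii)] Suppose that the second components of all pairs in $K_a$ take values in one compact subinterval of $\cI$. Then every $(u,v)\in K_a$ is joined to a generalised solution by a compact connected subset of $K_a\cap\{I\ge I(u,v)\}$.
\end{itemize}
\end{theorem}

For a finite target and a twisted constraint we also show that the first order conditions already force a solution (Theorem \ref{t3}). Unlike \eqref{eI0}, the functional \eqref{eI} is not linear in $(f,\nu)$. This cannot be avoided: for the parallel reflector with $n\ge2$, no functional linear in the data has exactly the generalised solutions as its maximisers for all data (Proposition \ref{p52}).

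Let us recall the related work. The far field reflector problem is a linear optimisation, as shown by Wang \cite{W}. In the near field, Graf and Oliker \cite{GO} studied a functional of transport type and found that weak solutions need not optimise it. Nonlinear formulations were then proposed in \cite{L1,L2,LW}. Recently Mingazov \cite{Mi} gave a necessary condition for an optical problem to be a transport problem, and showed that it fails in the near field. The existence of solutions, which also follows from Theorem \ref{t2}(ii), is known by nonvariational methods \cite{KO,T,NS}; for regularity see \cite{T,GK}. Convergent algorithms include the damped Newton method for finite targets \cite{GMT} and a Poisson iteration near smooth solutions \cite{ZZ}, both of which act on the equation rather than on a functional. The closest analogue of our results that we know is finite dimensional: stationary points of the gap function of a linear complementarity problem with a row sufficient matrix are solutions \cite{CPV}.

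Theorem \ref{t1} is not proved by a first variation. After discretising $V$, we write $-I$ as the maximum of a Lagrangian over multipliers $\beta$. For fixed $\beta$, the Lagrangian is an affine function of the masses of an auxiliary problem on the cylinder $U\times(0,1)$, with constraint function $\varphi(x,y,s)+t\beta(y)$. We move these masses a fraction $\tau$ of the way towards $\nu$, and choose $\beta$ at the same time by a fixed point argument. A weak Harnack estimate, independent of the discretisation, shows that the potentials move by at most a power of $\tau$.

The Lagrangian and the Harnack estimate are the subject of \S\ref{s2}. Theorems \ref{t1} and \ref{t2} are proved in \S\ref{s3}. In \S\ref{s4} we relate generalised solutions to the Monge-Amp\`ere type equation and treat finite targets. Optimal transportation and geometric optics are discussed in \S\ref{s5}.

\section{Lagrangian duality}\label{s2}

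Let $(u,v)$ be as in Theorem \ref{t1}. Fix a compact interval $\cI_1\subset\cI$ containing $\cI_0$ in its interior, and constants such that
\[
 |\varphi|\le A,\qquad 0<\theta\le\varphi_s\le\Theta\qquad\text{on }\oU\times V\times\cI_1.
\]
We call a constant \emph{universal} if it depends only on $U,\Lambda,\varphi,\cI_0$, and denote positive universal constants by $c$ and $C$. We take $\eps_0\le1$ so small that the closed $(2\Theta\eps_0/\theta)$-neighbourhood of $\cI_0$ lies in $\cI_1$. It will be decreased finitely many times.

In this section $\nu=\sum_{i=1}^N\nu_i\delta_{y_i}$ with all $\nu_i>0$, and we identify $\nu$ with the vector $(\nu_i)$. For $h\in[-\eps_0,\eps_0]^N$ put $\varphi_i^h(x)=\varphi(x,y_i,v(y_i)+h_i)$, and define the gap
\[
 E(h)=\int_U\big(\max_i\varphi^h_i\big)f\,dx
 -\max_{\gamma\in\Pi(f,\nu)}\sum_i\int_{\oU\times\{y_i\}}\varphi_i^h\,d\gamma.
\]
By Kantorovich duality \cite[Theorem 5.10]{V}, the maximum over $\gamma$ equals
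\begin{equation}\label{edual}
 \inf_{\beta\in\R^N}\Big\{\int_U\max_i(\varphi^h_i+\beta_i)\,f\,dx-\beta\cdot\nu\Big\}.
\end{equation}
Here we may normalise $\max_i\beta_i=0$. Raising to $-2A$ the entries that lie below it does not change the integral and decreases $-\beta\cdot\nu$. So the infimum is attained in $B:=[-2A,0]^N$.

To deal with ties we smooth the maximum, as in entropic regularisation; see \cite{GKW} for this device under nonlinear constraints. For $0<\delta\le1$ and $p\in\R^N$ let $M(p)=\delta\log\sum_ie^{p_i/\delta}$. This function is convex, the numbers $\partial_iM(p)=e^{(p_i-M(p))/\delta}$ sum to one, and $0\le M(p)-\max_ip_i\le\delta\log N$. Define the \emph{Lagrangian}
\[
 L(h,\beta)=\beta\cdot\nu-\int_U\big[M(\varphi^h+\beta)-M(\varphi^h)\big]f\,dx.
\]
It is continuous, concave in $\beta$, and
\begin{equation}\label{eEL}
 \big|E(h)-\max_{\beta\in B}L(h,\beta)\big|\le\delta\log N.
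\end{equation}
By the fundamental theorem of calculus,
\begin{equation}\label{eL}
 L(h,\beta)=\beta\cdot\big(\nu-\mu(h,\beta)\big),\qquad
 \mu_i(h,\beta):=\int_0^1\!\!\int_U\partial_iM(\varphi^h+t\beta)\,f\,dx\,dt.
\end{equation}
The probability vector $\mu(h,\beta)$ consists of the masses of the auxiliary problem on the cylinder.

To compare $\mu(h,\beta)$ with $\mu(0,\beta)$ we add one more variable. On the closure of the Lipschitz domain $Q=U\times(0,1)^2$, set
\[
 G_i(x,t,r)=\varphi_i^{rh}(x)+t\beta_i,\qquad \pi_i=\partial_iM(G),\qquad
 k_i=\varphi_s(x,y_i,v(y_i)+rh_i).
\]
The $C^2$ norms of the $G_i$ are universally bounded, and $\partial_rG_i=k_ih_i$. For an index set $J$ let
\[
 \pi_J=\sum_{i\in J}\pi_i,\qquad \omega(J)=\int_Q\pi_J+\int_{\partial Q}\pi_J .
\]
We abbreviate $\{i:h_i>\lambda\}$ to $\{h>\lambda\}$, and similarly for other inequalities.

The next lemma is a weak Harnack inequality in the spirit of Moser \cite{Mo}. For regular solutions, a Harnack inequality was used by Rankin \cite{R} to prove uniqueness. Here no ellipticity bounds are available, and Step 2 below takes their place.

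\begin{lemma}\label{l21}
There are universal constants $C$ and $\alpha\in(0,1]$ with the following property. Let $h\in[-\eps_0,\eps_0]^N$, $\beta\in B$ and $\tau>0$ satisfy
\begin{equation}\label{eflux}
 \sum_{i\in\{h>\lambda\}}\big(\mu_i(h,\beta)-\mu_i(0,\beta)\big)\le\tau\qquad\forall\,\lambda\in\R.
\end{equation}
Then for $0<\lambda_1<\lambda_2$ and either choice of sign,
\begin{equation}\label{eharn}
 \min\big\{\omega(\{\pm h\le\lambda_1\}),\ \omega(\{\pm h\ge\lambda_2\})\big\}
 \le C\Big(\frac{\lambda_1}{\lambda_2}\Big)^\alpha+\frac{\tau}{\lambda_1}+N\delta.
\end{equation}
\end{lemma}

\begin{proof}
Let $D$ be the gradient in $(x,t,r)$, and put
\[
 w_{ij}=\frac{\pi_i\pi_j}{\delta},\qquad d_{ij}=|DG_i-DG_j|+|G_i-G_j|+\delta\le C,
\]
\[
 P(J)=\sum_{i\in J,\,j\notin J}\int_Qw_{ij}d_{ij},\qquad e_{ij}=\int_Qw_{ij}d_{ij}^2.
\]
Note that $P(J)=P(J^c)$ and $e_{ij}=e_{ji}$. Differentiation gives
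\begin{equation}\label{eDpi}
 D\pi_i=\sum_jw_{ij}(DG_i-DG_j),\qquad
 D\pi_J=\sum_{i\in J,\,j\notin J}w_{ij}(DG_i-DG_j).
\end{equation}

\emph{Step 1.} We claim that
\begin{equation}\label{eiso}
 \min\{\omega(J),\omega(J^c)\}\le CP(J).
\end{equation}
By \eqref{eDpi}, $P(J)\ge\int_Q\big(|D\pi_J|+\pi_J(1-\pi_J)\big)$. Let $\bar\pi$ be the mean of $\pi_J$ over $Q$. The $L^1$ Poincar\'e and trace inequalities give
\[
 \int_Q|\pi_J-\bar\pi|+\int_{\partial Q}|\pi_J-\bar\pi|\le CP(J).
\]
Since $z(1-z)$ is $1$-Lipschitz on $[0,1]$, we also get $\bar\pi(1-\bar\pi)\le CP(J)$. Thus $\min\{\bar\pi,1-\bar\pi\}\le CP(J)$, and \eqref{eiso} follows.

\emph{Step 2.} We claim that
\begin{equation}\label{ehardy}
 \sum_{i\in J}\sum_{j=1}^Ne_{ij}\le C\big(\omega(J)+P(J)+N\delta\big).
\end{equation}
The terms with $j\notin J$ sum to at most $CP(J)$. For the others, \eqref{eDpi} gives
\[
\begin{split}
 \operatorname{div}\sum_{i\in J}\pi_iDG_i={}&\sum_{i\in J}\pi_i\Delta G_i
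 +\frac12\sum_{i,j\in J}w_{ij}|DG_i-DG_j|^2\\
 &+\sum_{i\in J,\,j\notin J}w_{ij}(DG_i-DG_j)\cdot DG_i .
\end{split}
\]
By the divergence theorem,
\[
 \sum_{i,j\in J}\int_Qw_{ij}|DG_i-DG_j|^2\le C\big(\omega(J)+P(J)\big).
\]
Since $z\log^2z\le1$ on $(0,1]$, we have
\[
 w_{ij}|G_i-G_j|^2=\delta\,\pi_i\pi_j\log^2(\pi_i/\pi_j)\le\delta(\pi_i+\pi_j),
\]
and the right side sums to $2N\delta$ over all $i,j$. Finally $\sum_{i,j}w_{ij}\delta^2=\delta$. This proves \eqref{ehardy}.

\emph{Step 3.} Put $J_\lambda=\{h>\lambda\}$ and $P_\lambda=P(J_\lambda)$. The left side of \eqref{eflux} is
\[
 \int_Qf\,\partial_r\pi_{J_\lambda}
 =\sum_{i\in J_\lambda,\,j\notin J_\lambda}\int_Qf\,w_{ij}(k_ih_i-k_jh_j).
\]
Since $\varphi^{rh}_i-\varphi^{rh}_j=(G_i-G_j)-t\,\partial_t(G_i-G_j)$, condition ($S_2$) gives $|k_i-k_j|\le Cd_{ij}$. For $h_i>\lambda\ge h_j$ we therefore have
\[
\begin{split}
 k_ih_i-k_jh_j&=k_i(h_i-\lambda)+k_j(\lambda-h_j)+\lambda(k_i-k_j)\\
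 &\ge\theta(h_i-h_j)-C|\lambda|d_{ij}.
\end{split}
\]
By \eqref{ef} and \eqref{eflux},
\[
 \sum_{i\in J_\lambda,\,j\notin J_\lambda}(h_i-h_j)\int_Qw_{ij}\le C(|\lambda|P_\lambda+\tau).
\]
The Cauchy-Schwarz inequality now yields
\begin{equation}\label{eCS}
 P_\lambda^2\le C(|\lambda|P_\lambda+\tau)R(\lambda),\qquad
 R(\lambda):=\sum_{i\in J_\lambda,\,j\notin J_\lambda}\frac{e_{ij}}{h_i-h_j}.
\end{equation}
A pair $(i,j)$ contributes to $R$ exactly on the interval $[h_j,h_i)$. Hence
\begin{equation}\label{eR}
 \int_\lambda^\infty R\le\sum_{i\in J_\lambda}\sum_je_{ij},\qquad
 \int_{-\infty}^\lambda R\le\sum_{j\notin J_\lambda}\sum_ie_{ij}.
\end{equation}

\emph{Step 4.} Take the plus sign, and let $\eta$ be the left side of \eqref{eharn}. We may assume $\eta>\tau/\lambda_1+N\delta$. In particular $N\delta\le C$, so $\int_\R R\le C$ by \eqref{eR} and \eqref{ehardy} with $J=\{1,\dots,N\}$.

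For $\lambda\in(\lambda_1,\lambda_2)$, both $\omega(J_\lambda)$ and $\omega(J_\lambda^c)$ are at least $\eta$. By \eqref{eiso}, $\eta\le CP_\lambda$, and so $\tau\le C\lambda P_\lambda$. Then \eqref{eCS} becomes $P_\lambda\le C\lambda R(\lambda)$.

Let $\bar\lambda=\sqrt{\lambda_1\lambda_2}$. Suppose first that $\omega(J_\lambda)\le\omega(J_\lambda^c)$ at $\lambda=\bar\lambda$, and hence for all larger $\lambda$. Put $\Phi(\lambda)=\eta+\int_\lambda^{\lambda_2}R$. By \eqref{eR}, \eqref{ehardy} and \eqref{eiso},
\[
 \Phi(\lambda)\le CP_\lambda\le C_*\lambda R(\lambda)=-C_*\lambda\Phi'(\lambda)
 \quad\text{for a.e. }\lambda\in(\bar\lambda,\lambda_2),
\]
with $C_*\ge1$ universal. Integrating,
\[
 \eta=\Phi(\lambda_2)\le\Phi(\bar\lambda)(\bar\lambda/\lambda_2)^{1/C_*}\le C(\lambda_1/\lambda_2)^{1/(2C_*)}.
\]
Otherwise $\omega(J^c_\lambda)\le\omega(J_\lambda)$ on $(\lambda_1,\bar\lambda)$. There we take $\Phi(\lambda)=\eta+\int_{\lambda_1}^\lambda R$ and apply \eqref{ehardy} to $J_\lambda^c$. This gives $\Phi\le C_*\lambda\Phi'$, and the same bound for $\eta=\Phi(\lambda_1)$.

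For the minus sign, repeat this step with $J^c_{-\lambda}$, $P_{-\lambda}$ and $R(-\lambda)$ in place of $J_\lambda$, $P_\lambda$ and $R(\lambda)$.
\end{proof}

\section{Local and global maximisers}\label{s3}

We first prove the finite version of Theorem \ref{t1}, in the notation of \S\ref{s2}.

\begin{lemma}\label{l31}
There are universal constants $\eps_0$ and $m_0$ such that for each $\eps\in(0,\eps_0]$ there is $h\in[-\eps,\eps]^N$ with
\[
 \int_U\big(\max_i\varphi_i^h-\max_i\varphi_i^0\big)f\,dx=0,\qquad E(h)\le(1-\eps^{m_0})E(0).
\]
\end{lemma}

\begin{proof}
With $\alpha$ from Lemma \ref{l21}, set
\[
 q_0=n+2,\qquad q_{l+1}=2+\frac{q_l+1}{\alpha}\quad(l=0,1),\qquad m_0=q_1+q_2+1,
\]
and $\tau=\eps^{m_0}$. Let $\delta$ be so small that
\begin{equation}\label{edelta}
 N\delta\le\tau,\qquad \delta\log N\le\frac{\theta\eps}2,\qquad
 \delta\log\frac1{\tau\nu_i}\le\frac{\theta\eps}2\quad\forall\,i.
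\end{equation}

\emph{Step 1: a fixed point.} Define
\[
\begin{split}
 \xi(h,\beta)&=(1-\tau)\mu(0,\beta)+\tau\nu-\mu(h,\beta),\\
 \mathcal N(h)&=\int_U\big[M(\varphi^h)-M(\varphi^0)\big]f\,dx.
\end{split}
\]
Then $|\xi_i|\le1$ and $\sum_i\xi_i=0$. Let $[z]_d$ be the point of $[-d,d]$ nearest to $z$. To $(h,b,\beta)\in[-\eps,\eps]^N\times[-3,3]\times B$ associate the set of all $(h',b',\beta')$ with
\[
 h_i'=[h_i+\xi_i(h,\beta)-b]_\eps,\qquad b'=[b+\mathcal N(h)]_3,\qquad
 \beta'\in\operatorname*{arg\,max}_BL(h,\cdot).
\]
This correspondence has closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(h,b,\beta)$.

If $b=3$, then $h_i=-\eps$ for all $i$, so $\mathcal N(h)<0$ and $b'<3$, a contradiction. Likewise $b\ne-3$. Hence $\mathcal N(h)=0$.

Moreover $\xi_i\ge b$ if $h_i>-\eps$, and $\xi_j\le b$ if $h_j<\eps$. So $h_i>h_j$ implies $\xi_i\ge\xi_j$. Since the $\xi_i$ sum to zero,
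\begin{equation}\label{exi}
 \sum_{i\in\{h>\lambda\}}\xi_i\ge0\qquad\forall\,\lambda\in\R.
\end{equation}
As $\mu(h,\beta)-\mu(0,\beta)=\tau(\nu-\mu(0,\beta))-\xi$, the hypothesis \eqref{eflux} of Lemma \ref{l21} holds.

\emph{Step 2: $|h_i|<\eps$ for all $i$.} Suppose not. The function
\[
 H(x,t)=M(\varphi^h+t\beta)-M(\varphi^0+t\beta)=\int_0^1\sum_i\pi_ik_ih_i\,dr
\]
has a universal Lipschitz constant on $\oU\times[0,1]$. We first show that $\max|H|\ge\theta\eps/2$.

If $h_i=\eps$ for some $i$, use Definition \ref{d11} to choose $x$ with $\phi(x,y_i)=0$. Then $\varphi^0_i(x)=\max_j\varphi_j^0(x)$, so
\[
 H(x,0)\ge\varphi_i^h(x)-\varphi_i^0(x)-\delta\log N\ge\theta\eps/2.
\]
If $\min_jh_j=-\eps$, then \eqref{exi} with $\lambda=-\eps$ provides $j$ with $h_j=-\eps$ and $\xi_j\le0$. Thus $\mu_j(h,\beta)\ge\tau\nu_j$, and $\partial_jM(\varphi^h+t\beta)\ge\tau\nu_j$ at some point $(x,t)$. At that point
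\[
 H(x,t)\le\varphi_j^h(x)-\varphi^0_j(x)+\delta\log\frac1{\tau\nu_j}\le-\theta\eps/2.
\]

Since $U$ is Lipschitz, it follows that for one choice of sign, which we now fix, $\pm H\ge\theta\eps/4$ on a subset of $U\times(0,1)$ of measure at least $c\eps^{n+1}$. On the other hand,
\[
 \pm H\le\Theta\eps^2+\Theta\eps\int_0^1\pi_{\{\pm h\ge\eps^2\}}\,dr.
\]
For $\eps_0$ universally small, we deduce that
\[
 \omega(\{\pm h\ge\eps^2\})\ge c\eps^{n+1}>\eps^{q_0}.
\]
Apply Lemma \ref{l21} with $\lambda_2=\eps^2$ and $\lambda_1=\eps^{q_{l+1}}$, for $l=0,1$. The right side of \eqref{eharn} is at most $(C+2)\eps^{q_l+1}\le\eps^{q_l}\le\eps^{q_0}$. Therefore
\[
 \omega(\{\pm h\le\eps^{q_1}\})\le\eps^{q_0},\qquad
 \omega(\{\pm h\le\eps^{q_2}\})\le\eps^{q_1}.
\]
Now integrate the inequality
\[
 \pm\sum_i\pi_ik_ih_i\ge\theta\eps^{q_1}\big(1-\pi_{\{\pm h\le\eps^{q_1}\}}\big)-\Theta\eps\,\pi_{\{\pm h<0\}}
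\]
against $f\,dx\,dr$ over the face $\{t=0\}$ of $\partial Q$. For $\eps_0$ universally small we obtain
\[
 \pm\mathcal N(h)\ge\theta\eps^{q_1}(1-\Lambda\eps^{q_0})-\Theta\Lambda\eps^{q_1+1}>0.
\]
This contradicts $\mathcal N(h)=0$.

\emph{Step 3: conclusion.} By Step 2, $\xi_i=b$ for all $i$, and so $\xi=0$. That is,
\[
 \nu-\mu(h,\beta)=(1-\tau)\big(\nu-\mu(0,\beta)\big).
\]
Since $\beta$ maximises $L(h,\cdot)$, the identity \eqref{eL} gives
\[
 \max_BL(h,\cdot)=L(h,\beta)=(1-\tau)L(0,\beta)\le(1-\tau)\max_BL(0,\cdot).
\]
By \eqref{eEL}, $E(h)\le(1-\tau)E(0)+2\delta\log N$. Let $\delta\to0$ along a sequence for which $h$ converges. As $E$ is continuous and $\mathcal N(h)=0$ for each $\delta$, the limit has both required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Choose finitely supported probability measures $\nu^l$ which converge weakly to $\nu$ and whose supports are $1/l$-dense in $V$. Apply Lemma \ref{l31} to $\nu^l$. Denote the gap by $E_l$ and the resulting vector by $h^l$, and put
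\[
 u_l=-\max_i\varphi_i^0,\qquad \tilde u_l=-\max_i\varphi_i^{h^l}.
\]
Then $u_l\to u$ uniformly, $\int\tilde u_lf=\int u_lf$, and $\|\tilde u_l-u\|_\infty\le2\Theta\eps$ for large $l$. On compact spaces the optimal transport value is continuous under weak convergence of the marginals and uniform convergence of continuous costs \cite[Theorem 5.20]{V}. Hence $E_l(0)\to-I(u,v)$.

For $y\in V$, the function $s\mapsto\max_x\{\tilde u_l(x)+\varphi(x,y,s)\}$ increases at rate at least $\theta$ on $\cI_1$, and its modulus at $s=v(y)$ is at most $2\Theta\eps$. So it has a unique zero $\tilde v_l(y)\in\cI_1$, which is continuous in $y$, and
\begin{equation}\label{evlip}
 \|\tilde v_l-v\|_\infty\le2\Theta\eps/\theta,\qquad
 \|\tilde v_l-\tilde v_{l'}\|_\infty\le\|\tilde u_l-\tilde u_{l'}\|_\infty/\theta.
\end{equation}
Since $\tilde u_l+\varphi_i^{h^l}\le0$, we have $\tilde v_l(y_i)\ge v(y_i)+h_i^l$. It follows that $(\tilde u_l,\tilde v_l)$ is a dual pair, and that the functional \eqref{eI} with target $\nu^l$ takes on it a value at least
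\[
 -E_l(h^l)\ge-(1-\eps^{m_0})E_l(0).
\]
The functions $\tilde u_l$ are uniformly bounded and uniformly Lipschitz. By \eqref{evlip}, a subsequence of $(\tilde u_l,\tilde v_l)$ converges uniformly to some $(\tilde u,\tilde v)\in K_a$, with
\[
 \|\tilde u-u\|_\infty+\|\tilde v-v\|_\infty\le C_1\eps,\qquad
 I(\tilde u,\tilde v)\ge(1-\eps^{m_0})I(u,v),
\]
where $C_1\ge1$ is universal. Replace $\eps$ by $\eps/C_1$, and take $m=m_0+1$ and $\eps_0\le C_1^{-m_0}$. As $I\le0$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
(i) By \eqref{ezero}, each listed property implies the next. A local maximiser in $K_a$ has $I=0$ by Theorem \ref{t1}, and so it is a generalised solution.

(ii) As in \eqref{evlip}, $v$ is a Lipschitz function of $u$ on $K_a$. Hence $K_a$ is compact by the Arzel\`a-Ascoli theorem. Since $I$ is continuous, $\Sigma=K_a\cap\{I\ge I(u,v)\}$ is compact too. Let $\Sigma_\eps$ be the set of points joined to $(u,v)$ by a finite chain in $\Sigma$ with steps shorter than $\eps$. It is open and closed in $\Sigma$. A maximiser of $I$ over $\Sigma_\eps$ is therefore a local maximiser in $K_a$, and has $I=0$ by (i).

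The compact sets $\Sigma_\eps\cap\{I=0\}$ are thus nonempty and nested, so they have a common point. In a compact metric space, $\bigcap_\eps\Sigma_\eps$ is the connected component of $(u,v)$ in $\Sigma$. This is the required set.
\end{proof}

\section{Generalised solutions and critical points}\label{s4}

The results above do not use the twist condition, which reads:
\begin{itemize}
\item[($T$)] For each $x\in\oU$, the mapping $(y,s)\mapsto(\varphi_x,\varphi)(x,y,s)$ is injective on $V\times\cI$.
\end{itemize}
Suppose it holds, and let $u(x)=-\max_y\varphi(x,y,v(y))$. At a point $x\in U$ where the Lipschitz function $u$ is differentiable, every maximising $y$ satisfies
\[
 (\varphi_x,\varphi)(x,y,v(y))=-(Du,u)(x).
\]
So $y=Tx$ is unique, as in \cite[Lemma 1.1]{L2}. A dual pair is therefore a generalised solution if and only if $T_\#(f\,dx)=\nu$. If $V\subset\R^n$, $\nu=g\,dy$, everything is smooth and $T$ is a diffeomorphism, this is the generated Jacobian equation \cite{L2,T}
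\[
 \big|\det[D^2u+\varphi_{xx}]\big|=|\det\mathcal E|\,\frac{f}{g\circ T},\qquad
 \mathcal E:=\varphi_{xy}-\frac{\varphi_{xs}\otimes\varphi_y}{\varphi_s}.
\]
The standard hypotheses for this equation imply ours.

\begin{lemma}\label{l41}
Let $V\subset\R^n$ be compact, and let $\varphi$ be $C^2$ in all variables near $\oU\times V\times\cI$. If $\varphi_s>0$, $\det\mathcal E\ne0$ and $(T)$ holds, then $(S_1)$ and $(S_2)$ hold.
\end{lemma}

\begin{proof}
Condition ($S_1$) is clear. The mapping in ($T$) has Jacobian $\varphi_s\det\mathcal E\neq0$. By compactness, the inequality
\[
 |y-y'|+|s-s'|\le C\big(|\varphi-\varphi'|+|\varphi_x-\varphi'_x|\big)
\]
holds on $\oU\times V\times\cI_1$ when its left side is small. By ($T$) and compactness it also holds when the left side is bounded away from zero. Since $\varphi_s$ is Lipschitz on this compact set, ($S_2$) follows.
\end{proof}

When $V$ is finite, we may regard $v$ as a free variable in $\cI^N$. With the coupling held fixed, the vanishing of the derivative of \eqref{eI} in $v(y_i)$ is the equation \eqref{ecrit} below. It balances masses weighted by $\varphi_s$, so it is not obviously the measure preserving condition.

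\begin{theorem}\label{t3}
Assume $(S_1)$ and $(T)$. Let $V=\{y_1,\dots,y_N\}$, and let $f$ be any probability density on $U$. Given $v:V\to\cI$, define $u$ and $T$ as above, and let $\gamma$ attain the maximum in \eqref{eI}. If
\begin{equation}\label{ecrit}
 \int_{\oU\times\{y_i\}}\varphi_s(x,y_i,v(y_i))\,d\gamma=\int_{\{T=y_i\}}\varphi_s(x,y_i,v(y_i))\,f\,dx
 \qquad\forall\,i,
\end{equation}
then $T_\#(f\,dx)=\nu$.
\end{theorem}

\begin{proof}
Write $\gamma=\sum_i\gamma_i(x)\,dx\otimes\delta_{y_i}$, so that $\gamma_i\ge0$ and $\sum_i\gamma_i=f$. Up to a null set, $\{T=y_i\}$ is the set $U_i$ where $\varphi_i^0>\varphi^0_j$ for all $j\ne i$.

Let $\beta$ attain the infimum in \eqref{edual} with $h=0$, and order the indices so that $\beta_1\ge\dots\ge\beta_N$. By duality, $\gamma_j=0$ almost everywhere on the set where $\varphi^0_j+\beta_j$ is not maximal. Hence $\gamma_j=0$ on $U_i$ for $j>i$.

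Suppose inductively that $\gamma_j=f\chi_{U_j}$ for all $j<i$. Then $\gamma_j=0$ on $U_i$ for every $j\ne i$, so $\gamma_i\ge f\chi_{U_i}$. Since $\varphi_s>0$, \eqref{ecrit} forces equality. Thus $\nu(\{y_i\})=\int\gamma_i=\int_{U_i}f$ for all $i$.
\end{proof}

\begin{remark}
We do not know the best exponent $m$ in Theorem \ref{t1}, nor whether Theorem \ref{t3} extends to infinite targets. For $m>1$ the gain in Theorem \ref{t1} is invisible to first order.
\end{remark}

\section{Examples and applications}\label{s5}

\subsection{Optimal transportation}\label{s51}

For $\varphi=s-c(x,y)$, the functional $I$ differs from Kantorovich's by a constant. The functional $I_0$ differs from it by $\int c(T^{-1}y,y)g\,dy$, which depends on the pair. The following example satisfies the hypotheses of \cite{L2}, and shows that Lemma 2.1 and Theorem 3.1 there do not hold for $I_0$.

\begin{proposition}\label{p51}
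Let $U=(0,1)$, $V=[0,1]$, $f=g=1$ and $\varphi=s+xy$. Then $\max_KI_0=1/12$, and every maximiser has $Tx=x/2$ almost everywhere. Generalised solutions have $Tx=x$ and $I_0=0$.
\end{proposition}

\begin{proof}
Dual pairs correspond to convex functions $w=-u$ with $0\le w'\le1$, and $T=w'$. On the contact set $\varphi=w$, so $I_0=\int_0^1w(T^{-1}y)\,dy-\int_0^1w\,dx$. For almost every $x$, the set $\{y:T^{-1}y>x\}$ has length $1-Tx$. By Fubini's theorem,
\[
 I_0=\int_0^1T(1-T)\,dx-\int_0^1T(1-x)\,dx=\frac1{12}-\int_0^1\Big(T-\frac x2\Big)^2dx.
\]
The maximum is attained by $w=x^2/4$. The only nondecreasing measure preserving mapping is the identity.
\end{proof}

\subsection{Near field reflectors and refractors}\label{s52}

We treat the four optical problems of \cite[\S5]{L2} together. Let $Z(x,\rho)\in\R^{n+1}$ be the point at distance $\rho$ along the incident ray labelled by $x$. For a parallel source $Z=(x,\rho)$. For a point source $Z=\rho X(x)$, where $\rho>0$ and $X$ is a smooth chart of $\mathbb S^n$ defined near $\oU$. The target is any compact set $V\subset\R^{n+1}$.

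The surface focusing all rays at $Y\in V$ with optical length $\ell$ is given by
\begin{equation}\label{efermat}
 \rho+\kappa|Y-Z(x,\rho)|=\ell.
\end{equation}
Here $\kappa=1$ for reflection, and $\kappa=n_2/n_1\ne1$ for refraction from index $n_1$ into index $n_2$. Let $\rho(x,Y,\ell)$ be a continuous solution of \eqref{efermat} with $Z\ne Y$, defined for $x$ near $\oU$, $Y\in V$ and $\ell$ in an open interval. Put $e=(Y-Z)/|Y-Z|$, and let $\sigma=e\cdot Z_\rho$ be the cosine of the deflection angle. We assume that the physical constraints
\begin{equation}\label{ephys}
 \sigma<1\quad\text{(reflection)},\qquad \sigma>\min\{\kappa,1/\kappa\}\quad\text{(refraction)}
\end{equation}
hold throughout this domain.

Take $\varphi(x,Y,s)=\pm\rho(x,Y,\pm s)$. The first sign selects upper or lower envelopes of the focusing surfaces, and the second is chosen so that $\varphi_s>0$. For a point source one may also use $\log\rho$ in place of $\rho$.

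\begin{lemma}\label{l51}
Under \eqref{ephys}, the function $\varphi$ satisfies $(S_1)$ and $(S_2)$. It satisfies $(T)$ if no outgoing ray of a focusing surface meets $V$ twice.
\end{lemma}

\begin{proof}
By \eqref{ephys}, $1-\kappa\sigma$ is positive if $\kappa\le1$ and negative if $\kappa>1$. The implicit function theorem gives ($S_1$), with
\begin{equation}\label{eder}
 \rho_\ell=\frac1{1-\kappa\sigma},\qquad \rho_{x_i}=\kappa\rho_\ell\,e\cdot Z_{x_i}.
\end{equation}
The unit vector $Z_\rho$ is orthogonal to the $Z_{x_i}$. Let $(g^{ij})(x,\rho)$ be the inverse of $(Z_{x_i}\cdot Z_{x_j})$. Then $|e|=1$ becomes the eikonal equation
\[
 g^{ij}\rho_{x_i}\rho_{x_j}=\kappa^2\rho_\ell^2(1-\sigma^2)=q(\rho_\ell),\qquad q(z):=\kappa^2z^2-(z-1)^2.
\]
Now $q'(\rho_\ell)=2\kappa(\kappa-\sigma)/(1-\kappa\sigma)$. This equals $2$ for reflection and is negative for refraction, so on compact sets it has one sign and is bounded away from zero. Since $q$ is quadratic,
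\[
 q(z_1)-q(z_2)=\tfrac12\big(q'(z_1)+q'(z_2)\big)(z_1-z_2).
\]
Hence $\rho_\ell$ is a Lipschitz function of $g^{ij}\rho_{x_i}\rho_{x_j}$, and thus of $(\rho,\rho_x)$, uniformly in $x$. This gives ($S_2$), for $\log\rho$ as well.

Finally, $(x,\rho,\rho_x)$ determines $\rho_\ell$, then $e$ by \eqref{eder}, and so the outgoing ray. If this ray meets $V$ only once, it determines $Y$, and \eqref{efermat} determines $\ell$.
\end{proof}

When an outgoing ray contains several target points, Definition \ref{d11} allows its energy to be shared among them.

\begin{corollary}\label{c51}
Assume \eqref{ef} and \eqref{ephys}. For near field reflectors and refractors, with point or parallel source and any target measure on $V$, the conclusions of Theorems \ref{t1} and \ref{t2}{\rm(i)} hold.

For reflectors, \eqref{ephys} holds automatically for $\ell>R_0:=\max_V|Y|$. With $\varphi=-\rho(x,Y,-s)$, $\cI=(-\infty,-R_0)$ and $a$ sufficiently large, $K_a$ is nonempty and Theorem \ref{t2}{\rm(ii)} applies.
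\end{corollary}

\begin{proof}
The first assertion follows from Lemma \ref{l51}. For reflectors write $Y=(y,Y_{n+1})$. The focusing surfaces for the parallel and the point source are
\[
 \rho=\frac{\ell+Y_{n+1}}2-\frac{|x-y|^2}{2(\ell-Y_{n+1})},\qquad
 \rho=\frac{\ell^2-|Y|^2}{2(\ell-X\cdot Y)},
\]
respectively. In both cases $\ell-\rho>0$ and $\sigma=(Y\cdot Z_\rho-\rho)/(\ell-\rho)<1$. There is also a constant $C_2$ such that $\rho\le\ell/2+C_2$ always, and $\rho\ge\ell/2-C_2$ for $\ell\ge R_0+1$.

Let $(u,v)\in K_a$ and $\ell=-v$, so that $u=\min_Y\rho(\cdot,Y,\ell(Y))$. The upper bound for $\rho$ gives $\ell\ge2a-2C_2$, which exceeds $R_0+1$ for large $a$. The lower bound then gives $\min\ell\le2a+2C_2$, and so $u\le a+2C_2$. At a contact point of $Y$ we obtain $\ell(Y)\le2a+6C_2$. Thus $v$ takes values in a fixed compact subinterval of $\cI$.

To see that $K_a\ne\emptyset$, fix $Y_0\in V$ and choose $\ell_0$ so that $u=\rho(\cdot,Y_0,\ell_0)$ has $\int uf=a$. Together with
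\[
 v(Y)=-\max_{x\in\oU}\big\{u(x)+|Y-Z(x,u(x))|\big\}\le-a,
\]
it forms a dual pair.
\end{proof}

\subsection{Functionals linear in the data}\label{s53}

Both Kantorovich's functional and \eqref{eI0} have the form
\begin{equation}\label{elin}
 \int_U\mathcal A[u,v]\,f\,dx+\int_V\mathcal B[u,v]\,d\nu,
\end{equation}
where $\mathcal A$ and $\mathcal B$ do not depend on $(f,\nu)$. We show that no such functional can replace \eqref{eI}, however $\mathcal A$ and $\mathcal B$ depend on the pair. The geometric obstruction is that the interface between two cells turns as the height changes. Mingazov \cite{Mi} used the same obstruction to exclude a transport cost.

\begin{proposition}\label{p52}
Consider the parallel reflector of Corollary \ref{c51} with $n\ge2$, where $V$ consists of two distinct points $y_1,y_2\in\R^n\times\{0\}$. There are no mappings $\mathcal A:K\to L^1(U)$ and $\mathcal B:K\to\R^V$ such that, for all $\nu$ and all $f$ satisfying \eqref{ef} with some $\Lambda$, the maximisers of \eqref{elin} in $K$ are exactly the generalised solutions.
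\end{proposition}

\begin{proof}
Choose $x_0\in U$, off the line through $y_1$ and $y_2$, such that the distances $d_i=|x_0-y_i|$ differ. For large $t$, the paraboloids with $\ell_i=t+\sqrt{t^2+d_i^2}$ both pass through $(x_0,t)$, and so they define a dual pair. The two cells are separated by a null set, which near $x_0$ is a hypersurface with normal
\[
 (x_0-y_1)/\ell_1-(x_0-y_2)/\ell_2
\]
at $x_0$. The ratio $\ell_1/\ell_2$ differs from $1$ and tends to $1$ as $t\to\infty$. We can therefore choose two heights with transversal interfaces. If $T,T'$ are the associated mappings, then $(T,T')$ takes each of the values $(y_1,y_2)$ and $(y_2,y_1)$ on a set of positive measure.

Suppose that $\mathcal A,\mathcal B$ exist, and let $\mathcal A_*,\mathcal B_*$ be their values at the first pair minus their values at the second. For every admissible $f$, the first pair is a solution with target $T_\#(f\,dx)$, so $\int(\mathcal A_*+\mathcal B_*\circ T)f\ge0$. Since $f$ is arbitrary, and the same reasoning applies to the second pair,
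\[
 \mathcal A_*+\mathcal B_*\circ T\ \ge\ 0\ \ge\ \mathcal A_*+\mathcal B_*\circ T'\qquad\text{a.e. in }U.
\]
It follows that $\mathcal B_*(y_1)=\mathcal B_*(y_2)$, and then $\mathcal A_*=-\mathcal B_*(y_1)$. So \eqref{elin} takes the same value at the two pairs for all data. The second pair is then also a maximiser, and hence a solution, for the target $T_\#(f\,dx)$. Thus $T'_\#(f\,dx)=T_\#(f\,dx)$ for all admissible $f$. This forces $T=T'$ almost everywhere, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CPV} R. W. Cottle, J.-S. Pang and V. Venkateswaran, Sufficient matrices and the linear complementarity problem, Linear Algebra Appl. 114/115 (1989), 231--249.

\bibitem{GKW} A. Galichon, S. D. Kominers and S. Weber, Costly concessions: an empirical framework for matching with imperfectly transferable utility, J. Political Economy 127 (2019), 2875--2925.

\bibitem{GMT} A. Gallou\"et, Q. M\'erigot and B. Thibert, A damped Newton algorithm for generated Jacobian equations, arXiv:2101.08080.

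\bibitem{GO} T. Graf and V. Oliker, An optimal mass transport approach to the near-field reflector problem in optical design, Inverse Problems 28 (2012), 025001.

\bibitem{GK} N. Guillen and J. Kitagawa, Pointwise estimates and regularity in geometric optics and other generated Jacobian equations, Comm. Pure Appl. Math. 70 (2017), 1146--1220.

\bibitem{KO} S. Kochengin and V. Oliker, Determination of reflector surfaces from near-field scattering data, Inverse Problems 13 (1997), 363--373.

\bibitem{L1} J. Liu, Light reflection is nonlinear optimization, Calc. Var. Partial Differential Equations 46 (2013), 861--878.

\bibitem{L2} J. Liu, A class of nonlinear optimisation and applications, arXiv:1203.2351, revised version of 2019.

\bibitem{LW} J. Liu and X.-J. Wang, Light refraction is nonlinear optimisation, J. Math. Study 54 (2021), 142--163.

\bibitem{Mi} A. A. Mingazov, When is an optical design problem a mass transfer problem?, arXiv:2611.09219.

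\bibitem{Mo} J. Moser, On Harnack's theorem for elliptic differential equations, Comm. Pure Appl. Math. 14 (1961), 577--591.

\bibitem{NS} G. N\"oldeke and L. Samuelson, The implementation duality, Econometrica 86 (2018), 1283--1324.

\bibitem{R} C. Rankin, Distinct solutions to generated Jacobian equations cannot intersect, Bull. Aust. Math. Soc. 102 (2020), 462--470.

\bibitem{T} N. S. Trudinger, On the local theory of prescribed Jacobian equations, Discrete Contin. Dyn. Syst. 34 (2014), 1663--1681.

\bibitem{V} C. Villani, Optimal transport: old and new, Springer, Berlin, 2009.

\bibitem{W} X.-J. Wang, On the design of a reflector antenna II, Calc. Var. Partial Differential Equations 20 (2004), 329--341.

\bibitem{ZZ} H. Zhang and Y. Zhang, Flux-matched Poisson iteration for generated Jacobian equations: local convergence and spectral Galerkin approximation, arXiv:2611.06153.

\end{thebibliography}

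\end{document}
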